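# One Decimal Place Suffices: Unary Turing Completeness of Transformers with Correctly Rounded Relative RoPE

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention at fixed precision cannot count beyond a constant. Qiao, Yu, Qiu and Gao recently used this to prove that a fixed finite-precision transformer memorizes no non-converging Turing machine, even with chain of thought. Their model reduces the angles of the rotary position embedding (RoPE) modulo a rounded value of $2\pi$. In this paper, we round the relative rotation matrices correctly and leave the other arithmetic unchanged. We show that every partial computable predicate is then computed, on unary inputs with a start symbol, by a fixed six-layer transformer with unbounded context, one decimal place of precision, and a single nonzero frequency of one radian. Another such transformer memorizes a non-converging machine. We also show that, for rational frequencies, a fixed finite-precision transformer retains only $O(\log n)$ bits of a prefix of length $n$, so unary encoding is optimal up to a polynomial. For arbitrary real frequencies it retains $o(n)$ bits, so decimal arithmetic remains impossible.

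## 1 Introduction

Transformers with chain of thought (CoT) can simulate Turing machines, but the known simulations adjust something besides the context length as the computation grows. This may be the precision (Pérez et al., 2021; Merrill & Sabharwal, 2024; Jiang et al., 2025), the size (Brösamle & Eckstein, 2026), or the position embedding (Li & Wang, 2025).

Qiao et al. (2026) fix all three. They call a machine *non-converging* if, for some strings $x,y,z$, it halts on all inputs $xy^nz$ with pairwise different outputs. Their Theorem 4.1 states that no finite-precision transformer memorizes such a machine. In particular, none evaluates all arithmetic expressions.

Their proof combines two facts: attention counts only up to a constant, and the position embedding is periodic. The second fact comes from rounding $\pi$. At frequency $1$ and one decimal place, their model rounds $\cos(d \bmod 6.2)$ for two tokens at distance $d$. Rounding $\cos d$ also gives only finitely many values, but the sequence is no longer periodic.

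**Question 1. Does the theorem on non-converging machines extend to correctly rounded relative RoPE?**

It does not, and the transformer in fact gains an unbounded memory (Theorems 4.1 and 4.2).

**Theorem 1.1 (Informal).** *With correctly rounded relative RoPE and unbounded context, fixed transformers with one decimal place of precision compute all partial computable predicates of $n$ from the input $\#a^n$. One such transformer memorizes the non-converging map $\#a^n\mapsto a^n$.*

This raises the possibility that the conclusion about arithmetic also depends on rounding $\pi$.

**Question 2. Can such a transformer read an input that is written more compactly?**

Here the negative result survives, with a different proof (Theorem 5.1 and Corollary 5.2).

**Theorem 1.2 (Informal).** *In the same model, a fixed finite-precision transformer retains $O(\log n)$ bits of a prefix of length $n$ if its frequencies are rational, and $o(n)$ bits for any real frequencies. It therefore cannot memorize arithmetic.*

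Our contributions are the following.

1. We build exact, unbounded counters at constant precision, using the order in which earlier positions lie on the circle.
2. We prove an information bound that the construction attains, up to a constant factor, for rational frequencies.
3. We show that relative rounding is essential. If queries and keys are rotated separately by rounded matrices, all terminating generations have bounded length (Proposition 5.3).

## 2 Related Work

**Turing completeness.** Jiang et al. (2025) simulate counter machines on unary inputs with softmax transformers. We share this plan, but their counters are token counts, which fixed precision cannot read. Li & Wang (2025) use constant precision and adapt the relative position embedding to the space bound. Cui et al. (2026) discuss which resources grow in such simulations. We know of no earlier universal construction in which the precision, the size, and a sinusoidal position embedding are all fixed.

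**Fixed precision and RoPE.** Li & Cotterell (2025) characterize fixed-precision classifiers without position embedding by a temporal logic. Jerad et al. (2026) extend this to periodic RoPE, and their construction, like ours, uses the first token as a reference. The non-periodic case is studied further in arXiv:2612.47198. Both RoPE papers concern language recognition with rotations rounded at absolute positions.

**Irrational rotations.** It is known in logic that the order of the points of irrational rotations can encode arithmetic (Hieronymi & Tychonievich, 2014). Those arguments use unrestricted quantifiers. Our controller has finitely many states, sees only the past, and cannot erase.

## 3 Notation, Model, and Basic Assumptions

### 3.1 Autoregressive Transformer

We use the architecture of Qiao et al. (2026), with positions numbered from $0$. Each layer maps the hidden states $h$ to $h'+\mathrm{FNN}(h')$, where $h'=h+\mathrm{ATT}(h)$. Here FNN has one hidden ReLU layer, and ATT is a sum of causal softmax heads. At position $t$, a head gives position $j\le t$ the score
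$$s_j=h_tQA_{t-j}Kh_j^\top .$$

The logits $\mathcal F(x)$ are an affine function of the last hidden state. Tokens are generated greedily until EOS, with no bound on the context. The *output* is the string after the last delimiter "$=$". A transformer *memorizes* a Turing machine if it gives the machine's output on every input on which the machine halts.

### 3.2 Finite Precision

Fix $q\ge1$ and put $\eta=10^{-q}$. Let $[z]$ be the multiple of $\eta$ nearest to $z$, with a fixed rule for ties, and let $[z]=\mathrm{Inf}$ if $|z|>10^q$. All weights are rounded. An inner product rounds each product and then the total. Softmax computes
$$E_j=\big[\exp([s_j-\max\nolimits_i s_i])\big],\qquad \text{weight}_j=\Big[E_j\big/\big[\textstyle\sum_iE_i\big]\Big],\qquad c/\mathrm{Inf}=0 .$$
These are the rules of Qiao et al. (2026, Appendix C). As there, we assume that no undefined value (NaN) arises. Only the position embedding changes.

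**Definition 3.1.** A $q$-precision transformer has *correctly rounded relative RoPE* with real frequencies $C_1,\dots,C_k$ if $A_d$ is block diagonal with blocks
$$\begin{pmatrix}[\cos dC_i]&[\sin dC_i]\\-[\sin dC_i]&[\cos dC_i]\end{pmatrix}.$$

Qiao et al. take rounded frequencies and first reduce $dC_i$ modulo $2[\pi]$. The frequencies $(1,0,\dots,0)$ are allowed in both models. Except in Proposition 5.3, all transformers below follow Definition 3.1.

## 4 Memorizing Turing Machines at Finite Precision

### 4.1 Turing Completeness on Unary Inputs

**Theorem 4.1.** *Let $q\ge1$, and let $C$ be a computable real number with $C/\pi$ irrational, for example $C=1$. For every partial computable $f:\mathbb N\to\{0,1\}$ there is a $q$-precision transformer of depth $6$, with frequencies $(C,0,\dots,0)$, that behaves as follows on input $\#a^n$. It stops with output $f(n)$ if $f(n)$ is defined, and otherwise it never stops.*

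*Proof outline.* Place position $t$ at angle $tC$ on the circle. A rounding threshold of the cosine lets attention compare these points exactly. We store a number in the distance from a fixed point to the nearest marked position. To increase the number, the transformer waits for the rotation to return close to a reference angle and then marks positions until a closer one appears. A finite-state waiting procedure makes each return accurate enough. The same operations recover $n$ from its angle. Appendices A and B give the full proof.

Choosing $f$ to be defined exactly on the halting set gives one transformer, with $q=C=1$, for which termination is undecidable. No computable function of the input length bounds its terminating CoTs.

### 4.2 A Non-Converging Machine Can Be Memorized

Let $\mathbb T_{\rm copy}$ map $\#a^n$ to $a^n$ and halt on no other input. This machine is non-converging.

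**Theorem 4.2.** *Let $q\ge1$ and let $C/\pi$ be irrational. Some $q$-precision transformer of depth $6$ with frequencies $(C,0,\dots,0)$ memorizes $\mathbb T_{\rm copy}$.*

*Proof outline.* The transformer starts printing very near an angle determined by the beginning of the input. It stops very near the corresponding angle for the end of the input. See Appendix B.2.

Hence Theorem 4.1 of Qiao et al. becomes false, at every precision, when $2[\pi]$ is replaced by $2\pi$.

## 5 Limitations That Remain

### 5.1 Information Retained from a Prefix

**Definition 5.1.** Strings $x,x'$ are *equivalent* for $\mathcal F$ if $\mathcal F(xy)=\mathcal F(x'y)$ for every nonempty $y$. Let $K_{\mathcal F}(n)$ be the number of classes among strings of length at most $n$.

**Theorem 5.1.** *Let $\mathcal F$ be a fixed finite-precision transformer.*

1. *If its frequencies are integer multiples of one real number, then $K_{\mathcal F}(n)\le n^{O(1)}$.*
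2. *For arbitrary real frequencies, $K_{\mathcal F}(n)=2^{o(n)}$.*

*Proof outline.* Later attention depends only on counts truncated at a constant. We find $O(1)$ positions in the first case, and $o(n)$ in the second, that determine all these counts. See Appendix C.1.

Part 1 covers all rational frequencies and the transformers of Section 4. Under its hypothesis, encoding all $m$-bit strings as inequivalent prefixes requires length $2^{\Omega(m)}$. Theorem 4.2 gives $K_{\mathcal F}(n)\ge n$, so $\Theta(\log n)$ is the correct order for the number of bits that can be retained.

**Corollary 5.2.** *For no real frequencies does a fixed finite-precision transformer memorize decimal arithmetic.*

*Proof.* For large $n$, two of the $9\cdot10^{n-1}$ numerals with $n$ digits are equivalent. Followed by "$+0$", they produce the same output. ∎

### 5.2 Rounding at Absolute Positions

Implementations usually rotate the query and the key separately. Under that convention the theorem of Qiao et al. extends to all frequencies.

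**Proposition 5.3.** *Suppose that a fixed finite-precision transformer rotates the query at $t$ by $A_t$ and the key at $j$ by $A_j$, with arbitrary real frequencies. Then its terminating generations have bounded length. In particular, it memorizes no non-converging machine.*

The proof is in Appendix C.2.

## 6 Conclusions

With correctly rounded relative RoPE, one decimal place supports universal computation on unary inputs. Fixed precision still limits how much of a prefix is retained, and this limit rules out arithmetic for every choice of frequencies.

**Limitations.** The construction uses a start symbol, unrotated coordinates, and correct rounding at every distance. We claim no useful bound on its running time. The true growth of $K_{\mathcal F}(n)$ for several independent frequencies remains open.

## References

- M. Brösamle and S. Eckstein. The expressive power of low precision softmax transformers with (summarized) chain-of-thought. arXiv:2605.18079, 2026.
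- G. Cui, Z. Wei, and K. He. Position: The Turing-completeness of autoregressive transformers relies heavily on context management. arXiv:2605.19514, 2026.
- P. Hieronymi and M. Tychonievich. Interpreting the projective hierarchy in expansions of the real line. *Proc. AMS* 142, 2014.
- S. Jerad, A. Svete, J. Li, and R. Cotterell. Disentangling the expressivity of RoPE. arXiv:2608.11909, 2026.
- H. Jiang, M. Hahn, G. Zetzsche, and A. W. Lin. Softmax transformers are Turing-complete. arXiv:2511.20038, 2025.
- A. Ya. Khinchin. *Continued Fractions*. University of Chicago Press, 1964.
- J. Li and R. Cotterell. Characterizing the expressivity of fixed-precision transformer language models. NeurIPS, 2025.
- Q. Li and Y. Wang. Constant bit-size transformers are Turing complete. arXiv:2506.12027, 2025.
- W. Merrill and A. Sabharwal. The expressive power of transformers with chain of thought. ICLR, 2024.
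- M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
- An. Muchnik, A. Semenov, and M. Ushakov. Almost periodic sequences. *Theoret. Comput. Sci.* 304, 2003.
- J. Pérez, P. Barceló, and J. Marinkovic. Attention is Turing-complete. *JMLR* 22, 2021.
- Y. Qiao, L. Yu, R. Qiu, and X.-S. Gao. On the Turing completeness of transformers and agents. arXiv:2609.20335, 2026.
- *Rotary transformers recognize no new regular languages*. arXiv:2612.47198.

## Appendix A. Phases and Tests

### A.1 The Rotation

Let $\alpha=C/2\pi$, which is irrational. The *phase* of position $t$ is $t\alpha\in\mathbb R/\mathbb Z$. Write $\langle z\rangle$ for the representative of $z$ in $[-\frac12,\frac12)$, and put
$$\|z\|=|\langle z\rangle|,\qquad \mu(t)=\min_{1\le d\le t}\|d\alpha\| .$$
Let $m_1<m_2<\cdots$ be the denominators of the convergents of $\alpha$. We use two standard facts (see Khinchin, 1964).

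**(F1)** We have $m_{k+2}\ge m_{k+1}+m_k$. If $m_k\le t<m_{k+1}$, then $\mu(t)=\|m_k\alpha\|>1/(2m_{k+1})$.

**(F2)** Any $m_k$ consecutive phases meet every open arc of length $2/m_k$.

For (F2), the convergent is within $m_k^{-2}$ of $\alpha$. Thus the first $m_k$ phases lie one in each half-open arc between consecutive multiples of $1/m_k$.

**Lemma A.1.** *There are $\tau\in(0.2,0.25)$ and a multiple $c_0$ of $\eta$ such that, for all integers $d$, we have $\|d\alpha\|\ne\tau$ and*
$$\|d\alpha\|<\tau\iff[\cos dC]\ge c_0 .$$

*Proof.* Both $b_1=\eta/2$ and $b_2=2^{-q-1}$ are odd multiples of $\eta/2$ in $(0,\frac14]$. Suppose $\cos d_1C=b_1$ and $\cos d_2C=b_2$ with $d_1,d_2\ge1$. Then $2\cos d_1d_2C$ is the value of a nonconstant monic integer polynomial at $10^{-q}$, so its denominator is divisible by $5$. It is also the value of an integer polynomial at $2^{-q}$, a contradiction. So some $b\in\{b_1,b_2\}$ is never attained. Take $\tau=\arccos(b)/2\pi$ and $c_0=b+\eta/2$. ∎

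### A.2 Zones and Tests

The input $\#a^n$ occupies positions $0,\dots,n$. The first generated token is $\triangleright$, at position $N=n+1$. Neither $\#$ nor $\triangleright$ occurs again. We call $0$ and $N$ the *anchors*.

Fix an anchor $\nu$ and let $t>\nu$.

- If $[\cos(t-\nu)C]\ge0.9$, then $t$ is in *zone $X$*, with *offset* $z_\nu(t)=\langle(t-\nu)\alpha\rangle$.
- If $[\sin(t-\nu)C]\ge0.9$, then $t$ is in *zone $Y$*, with *offset* $z_\nu(t)=\langle(t-\nu)\alpha-\tau\rangle$.

The zones correspond to arcs about $0$ and $\frac14$ whose radius is between $0.07$ and $0.09$. Each therefore includes all offsets of size at most $0.02$, and only offsets of size less than $0.14$. For $t$ in zone $X$ and $j$ in zone $Y$,
$$\|(t-j)\alpha\|=\tau+z_\nu(j)-z_\nu(t),\qquad \|(j-\nu)\alpha\|=\tau+z_\nu(j). \tag{1}$$
By Lemma A.1, $z_\nu(j)$ differs from both $z_\nu(t)$ and $0$, and one rounded cosine decides each comparison.

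For a sign $\sigma\in\{+,-\}$, define two sets of positions.

- $Y_\nu^\sigma$ consists of the positions in zone $Y$ whose offset has sign $\sigma$.
- $X_\nu^\sigma$ consists of the positions $t$ in zone $X$ such that $\sigma z_\nu(j)<\sigma z_\nu(t)$ for some earlier $j\in Y^\sigma_\nu$. Their offsets also have sign $\sigma$.

One position is *nearer* than another if its offset has smaller absolute value. The *leader* of $Y_\nu^\sigma$ is its nearest element so far. Write $\bar Z$ for the zone other than $Z$. For a set $U$ of tokens other than $\#$, we use two kinds of tests at position $t$.

- $\mathrm{Seen}(U)$ holds if a token of $U$ occurs at or before $t$.
- $\mathrm{In}_\nu(Z,\sigma,U)$ holds if $t\in Z_\nu^\sigma$ and $t$ is nearer than every earlier element of $\bar Z_\nu^\sigma$ whose token is in $U$.

A *controller* is a rule, over a finite vocabulary, that chooses the next token from the current token and the outcomes of at most $40$ fixed tests.

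### A.3 From Controllers to Transformers

**Lemma A.2.** *Every controller is realized by a $q$-precision transformer of depth $6$ with frequencies $(C,0,\dots,0)$.*

*Proof.* Embed each token as a one-hot vector, together with a constant $1$ and enough zero coordinates. Every new quantity is written in a fresh coordinate.

**Step 1: One bit from a head.** Let $\kappa$ be the least multiple of $\eta$ with $[e^{-\kappa}]=0$. Give position $0$ the value $1$ and all other positions the value $0$. The head then returns the weight $w$ of position $0$.

If $s_0-s_j\ge\kappa$ for all $1\le j\le t$, then $w=1$. Otherwise there are two cases. If $s_0$ is maximal, the denominator is at least $1+\eta$. If it is not, the unrounded weight is at most $\frac12$. In both cases $w\le1-\eta$, also when the denominator overflows. Hence
$$10^q\,\mathrm{ReLU}(w-1+\eta)$$
is the indicator that $s_0-s_j\ge\kappa$ for all $1\le j\le t$.

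**Step 2: The scores.** Let $g$ be $\cos$ or $\sin$, and let $c\in[-1,1]$ be a multiple of $\eta$. Let $P$ be a set of positive positions, recorded in a Boolean coordinate. Use the scores
$$s_0=\kappa+c-\eta,\qquad s_j=\pm[g((t-j)C)]\ \ (j\in P),\qquad s_j=-2\ \ \text{otherwise}.$$
Step 1 decides whether some $j\in P$ with $j\le t$ has $\pm[g((t-j)C)]\ge c$. Similarly, the scores $s_0=\kappa-c+[g(tC)]$ and $s_j=0$ for $j\ge1$ decide whether $[g(tC)]\ge c$, for $t\ge1$.

To obtain these scores, take the query $(\pm1,0,1,0,\dots)$. The key has a bit in coordinate $1$ or $2$, and the additive term in the unrotated coordinate $3$. Every product has an integer factor and is exact. Scores and their differences have size at most $\kappa+3\le10^q$.

**Step 3: Boolean functions.** A conjunction of at most $90$ literals equals $10^q\,\mathrm{ReLU}(\eta-\eta k)$, where $k$ is the number of false literals. This is computed exactly and without overflow. By summing mutually exclusive conjunctions, one layer with zero attention computes any family of Boolean functions, each depending on the token and at most $80$ bits.

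**Step 4: The layers.** Odd layers apply Steps 1 and 2, and even layers apply Step 3. All comparisons use (1).

- Layers 1 and 2 compute the Seen tests (take $c=-1$), the zones, and the sets $Y_\nu^\sigma$ with their restrictions to the required token sets. For the anchor $N$, take $P=\{N\}$.
- Layers 3 and 4 compute the sets $X_\nu^\sigma$, their restrictions, and the tests $\mathrm{In}_\nu(X,\sigma,U)$.
- Layers 5 and 6 compute the tests $\mathrm{In}_\nu(Y,\sigma,U)$ and the one-hot vector of the next token. Each test contributes at most two bits to the last function.

The output layer reads this vector. ∎

## Appendix B. Turing Completeness on Unary Inputs

We describe finite-state programs whose states are the CoT tokens. Every token has a *color*, $0$ or $1$, which is $0$ unless specified. States may also carry *labels*. In a test, a color or a label stands for the set of tokens that have it. A subroutine *stops at* $s$ if the next subroutine writes its first state at $s+1$.

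Fix a denominator $D=m_k\ge200$. Any $D$ consecutive phases meet every open arc of length $0.01$, and $\mu(D)<0.01$. When $\mathrm{Seen}(\{\triangleright\})$ is false, the controller writes $\triangleright$. It then idles for $D$ steps, so all subroutines start at times $t\ge N+D$.

### B.1 Proof of Theorem 4.1

**Step 1: Waiting.** The subroutine $\mathrm{Catch}_\nu(\sigma,u)$ writes states of color $u$ until $\mathrm{In}_\nu(X,\sigma,\text{color }1-u)$ holds.

To see that it stops, note that the elements of $Y^\sigma_\nu$ of color $1-u$ form a fixed finite set while it runs. Choose $\lambda\in(0,0.02)$ below the sizes of their offsets. By density, a later position in zone $Y$ has $0<\sigma z_\nu<\lambda/2$. A still later position in zone $X$ has $\lambda/2<\sigma z_\nu<\lambda$, and the test holds there.

When it stops, some element of $Y_\nu^\sigma$ is nearer than the current position, and no element of color $1-u$ is. So the leader has color $u$.

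**Lemma B.1.** *There is a subroutine $\mathrm{Wait}$ that, started at $t$, stops at a time $t'$ such that any $t'-t$ consecutive phases meet every open arc of length $\mu(t)/8$.*

*Proof.* A *tick* runs $\mathrm{Catch}_0(\sigma,u)$ for $u=0,1,0$, first with $\sigma=+$ and then with $\sigma=-$. During a tick, the leaders of $Y_0^+$ and $Y_0^-$ each change at least twice.

We claim that a tick started at or after $m_k$ stops at or after $m_{k+1}$. Let $\theta=\langle m_k\alpha\rangle$ have sign $\sigma$. Suppose that $j>m_k$ becomes the leader of $Y_0^\sigma$. Then $|z_0(j)|\le|\theta|$, since otherwise $j-m_k$ would be a nearer element of $Y_0^\sigma$. Two such positions $j<j'$ therefore satisfy $\|(j'-j)\alpha\|<|\theta|$. By (F1), $j'-j\ge m_{k+1}$, which proves the claim.

Let Wait consist of twelve ticks. If $m_k\le t<m_{k+1}$, then
$$t'-t\ge m_{k+12}-m_{k+1}\ge m_{k+11}\ge32\,m_{k+1}.$$
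Since $2/m_{k+11}\le1/(16m_{k+1})<\mu(t)/8$, the lemma follows from (F2). ∎

**Step 2: Returning to a reference phase.**

**Lemma B.2.** *There is a subroutine $\mathrm{Align}_\nu(Z)$ that, started at $t$, stops at a position $s$ in zone $Z$ of the anchor $\nu$ with $|z_\nu(s)|<\mu(t)/4$. This offset is positive if $Z=X$ and negative if $Z=Y$. By time $s$, the leaders of $Y_0^\pm$ have offsets of size less than $\mu(t)/8$.*

*Proof.* Put $\varepsilon=\mu(t)/8$ and run Wait twice. For both anchors and both signs, the first call produces an element of $Y^\sigma_\nu$ with $|z_\nu|<\varepsilon$. The second call then produces an element $j\in X_\nu^-$ with $\varepsilon<|z_\nu(j)|<2\varepsilon$.

For $Z=X$, continue with $\mathrm{Catch}_\nu(+,0)$ and $\mathrm{Catch}_\nu(+,1)$. After the first, the leader has color $0$ and offset below $\varepsilon$. The second stops at a nearer position of $X^+_\nu$.

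For $Z=Y$, idle until $\mathrm{In}_\nu(Y,-,U)$ holds, where $U$ contains all tokens other than $\#$. Every element of $X_\nu^-$ is farther than some earlier element of $Y_\nu^-$. So the test holds whenever the leader of $Y_\nu^-$ changes, which happens infinitely often. The stopping position is nearer than $j$. ∎

**Step 3: Passes.** For $d\ge1$ put $w_d=\langle(N+d)\alpha\rangle$. Fix a sign $\sigma$ and define the *records* $r_i=r_i^\sigma$ as follows.

- $r_0$ is the $d\le D$ with the least positive value of $\sigma w_d$.
- $r_{i+1}$ is the least $d$ with $0<\sigma w_d<\sigma w_{r_i}$.

Then $r_0\le D<r_1<r_2<\cdots$, $|w_{r_0}|<0.01$, and $w_{r_i}\to0$. The numbers $\delta_i=\mu(N+r_{i+1})/4$ are nonincreasing and less than $0.0025$. By the definition of $\mu$,
$$|w_d|\ge4\delta_i,\qquad |w_d-w_{d'}|\ge4\delta_i\qquad(d,d'\le r_{i+1},\ d\ne d'). \tag{2}$$

A *$Z$-pass* runs Wait twice and then $\mathrm{Align}_N(Z)$, which stops at some position $s$. The *error* of the pass is $e=z_N(s)$. The pass then continues, and position $s+d$ is its *step* $d$. The phase of step $d$ is $w_d+e$ if $Z=X$, and $\tau+w_d+e$ if $Z=Y$.

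**Lemma B.3.** *Suppose a $Z$-pass starts at $t\ge N+r_i$. Then $|e|<\delta_{i+1}$, and the following hold for $d\le r_{i+1}$.*

1. *If step $d$ lies in $Z_0^\sigma$, then its offset is $w_d+e$ and $\sigma w_d>0$.*
2. *If $0<\sigma w_d<0.01$, then step $d$ lies in $Z^\sigma_0$.*

*Proof.* Let the two calls to Wait stop at $t_1$ and $t_2$. Since $|w_{r_i}|\ge\mu(t)$, Lemma B.1 gives $r_{i+1}\le t_1-t$, so $N+r_{i+1}\le t_1$. In the same way, $N+r_{i+2}\le t_2$. By Lemma B.2, the error and the offsets of the leaders of $Y_0^\pm$ have size less than $\mu(t_2)/4\le\delta_{i+1}$.

In part 1, the offset is congruent to $w_d+e$ and has size below $0.14$, so it equals $w_d+e$. By (2), it has the sign of $w_d$. In part 2, we have $3\delta_i<\sigma(w_d+e)<0.02$. Thus step $d$ is in zone $Z$, has sign $\sigma$, and is farther than the leader of $Y_0^\sigma$. ∎

**Step 4: Registers and counters.** A *register* has a sign $\sigma$ and two labels $\ell_X,\ell_Y$ of its own. Its *$Z$-marks* are the elements of $Z_0^\sigma$ labeled $\ell_Z$. This label is written only on steps of $Z$-passes.

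The register has *index $i$ in zone $Z$* if its nearest $Z$-mark is step $r_i$ of a $Z$-pass whose error $e'$ satisfies $|e'|<\delta_i$, and this mark has offset $w_{r_i}+e'$. Every later pass then starts after time $N+r_i$, so Lemma B.3 applies to it.

During a $Z$-pass, the register *signals* whenever $\mathrm{In}_0(Z,\sigma,\ell_{\bar Z})$ holds. Call $Z$ *outer* if its passes have errors of sign $\sigma$, and *inner* otherwise. Thus $X$ is outer for $\sigma=+$, and $Y$ is outer for $\sigma=-$.

**Lemma B.4.** *Let a register have index $i$ in zone $\bar Z$. Among steps $1,\dots,r_{i+1}$ of a $Z$-pass, it signals exactly at $r_{i+1}$ if $Z$ is outer, and exactly at $r_i$ and $r_{i+1}$ if $Z$ is inner.*

*Proof.* Step $d$ signals if and only if it lies in $Z_0^\sigma$ and
$$\sigma(w_d+e)<\sigma(w_{r_i}+e').$$
We have $|e-e'|<2\delta_i$. For $d\ne r_i$, Lemma B.3 and (2) make the condition equivalent to $0<\sigma w_d<\sigma w_{r_i}$, that is, to $d=r_{i+1}$. For $d=r_i$, the condition is $\sigma e<\sigma e'$. The errors $e$ and $e'$ have opposite signs, so this holds exactly when $Z$ is inner. ∎

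We now have three operations. Between operations, a register has the same index in both zones.

*Initialize.* Run one pass in each zone and label its steps $1,\dots,D$. By Lemma B.3, the index is then $0$.

*Increment.* Let the index be $i$. Run an outer pass and label every step up to and including the first signal. These are steps $1,\dots,r_{i+1}$. By Lemma B.3, the nearest new mark is step $r_{i+1}$, and $|e|<\delta_{i+1}$. By (2), this mark is nearer than the old marks, so the outer index is now $i+1$. Then do the same with an inner pass. Lemma B.4, applied with $i+1$, puts its first signal at $r_{i+1}$. The inner index therefore also becomes $i+1$.

*Compare.* Take two registers of sign $+$ and run an $X$-pass without labels until one of them signals. They signal together if and only if their indices are equal.

The difference of two indices is thus a counter with increment, decrement and zero test. Four registers give two counters. Two counters simulate any Turing machine step by step, with the machine's state kept in the finite control (Minsky, 1967). Hence the controller can run any algorithm, and the algorithm can call our subroutines and branch on their finitely many possible results.

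**Step 5: Reading the input.** Initialize two further registers, one of each sign. Counting the steps to the first signal of an inner pass gives $r_0^+$ and $r_0^-$. These are at most $D$, so the finite control can count them.

Suppose the two indices are $i$ and $i'$, and the algorithm knows $u=r_i^+$ and $v=r_{i'}^-$. Let $J$ be the short open arc between $v\alpha$ and $u\alpha$. It contains $-N\alpha$ and has length $w_u-w_v$. Moreover,
$$\min\{d\ge1:d\alpha\in J\}=\min(r^+_{i+1},\,r^-_{i'+1}).$$
The left side is computable from $u$ and $v$, because $\alpha$ is computable and irrational.

An $X$-pass reveals which record attains the minimum. By Lemma B.4, it suffices to see whether the first signal of the positive register precedes the second signal of the negative register. The algorithm stores the new record, increments that register, and repeats. In this way it lists both sequences of records, and $|J|\to0$.

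It remains to bound $N$. Whenever the positive register wins, at step $r=r^+_{i+1}$, also evaluate $\mathrm{In}_0(X,+,\{a\})$ there. The offset of that step lies in $(w_r,\frac54w_r)$ and tends to $0$. No offset in zone $Y$ is $0$, so the test holds for all large $i$.

When it holds, the phases of positions $1,\dots,n$ avoid the open arc $(\tau,\tau+w_r)$. Once the next positive record $r'$ is known, so is
$$\gamma=\|(r'-r)\alpha\|=w_r-w_{r'}<w_r .$$
Find a denominator $m_k>2/\gamma$. By (F2), $n<m_k$. Continue until exactly one $N'\in\{1,\dots,m_k\}$ has $-N'\alpha\in J$. This eventually happens, and then $N'=N$.

**Step 6: Output.** The algorithm now runs a machine for $f$ on $n=N-1$. If that machine halts, the controller writes an accepting or rejecting state, then "$=$", the answer bit, and EOS. Seen tests supply the answer bit and detect the delimiter.

We have used at most $8$ tests for Catch, $2$ for Align, $12$ for the registers, $1$ for the bound on $N$, and $3$ Seen tests. Lemma A.2 completes the proof. ∎

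### B.2 Proof of Theorem 4.2

Steps 1 and 2 did not use the computability of $C$. Run Wait twice, with a label $\ell$ on every state, stopping at $t_1$. The label is never used again. Let $\lambda$ be the least value of $|z_N|$ on labeled elements of $X_N^-$. Then
$$\mu(t_1)\le\lambda<\mu(N)/4 .$$
The first inequality is the definition of $\mu$, and the second follows as in the proof of Lemma B.2.

Next run $\mathrm{Align}_0(Y)$. It stops at a position $s$ with $e=z_0(s)\in(-\lambda/4,0)$. The test $\mathrm{In}_N(Y,-,\ell)$ holds at $s+d$ if and only if
$$\langle e+(d-N)\alpha\rangle\in(-\lambda,0).$$
This is true for $d=N$. It is false for $1\le d<N$, since then $\|(d-N)\alpha\|\ge\mu(N)>4\lambda$.

Write "$=$" at position $s+1$. Once the delimiter has been seen, write EOS if the test holds and $a$ otherwise. The letters $a$ fill positions $s+2,\dots,s+N$, so the output is $a^n$. Apply Lemma A.2. ∎

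## Appendix C. Proofs of the Limitations

### C.1 Proof of Theorem 5.1

**Part One: Truncated counts.** Let $R=10^{2q}+1$. For a given head and query position $t$, group the positions $j\le t$ by their hidden state and by $A_{t-j}$. Members of a group have the same score and value. The maximal score depends only on which groups are nonempty.

If a group of size at least $R$ has $E_j>0$, the denominator overflows and all weights vanish. Otherwise every such group has weight zero. So the output of the head depends only on the query and the group sizes truncated at $R$. This observation is taken from Qiao et al. (2026, Appendix C).

Define the *profile* of $S\subseteq\{0,\dots,n-1\}$ as the function
$$(t,A)\mapsto\min\big(R,\ |\{j\in S:A_{t-j}=A\}|\big),\qquad t\ge n .$$
For a prefix of length $n$, let $S_{l,h}$ be the set of positions with hidden state $h$ at layer $l$. There are finitely many pairs $(l,h)$. By induction on later positions and on layers, the profiles of these sets determine the class of the prefix.

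It therefore suffices to show that every $S$ has a subset with the same profile, of size $O(1)$ in case 1 and $o(n)$ in case 2, uniformly in $S$. There are $n^{O(1)}$ and $2^{o(n)}$ such subsets, respectively.

**Part Two: Multiples of one frequency.** Here $A_d=\Phi(d\beta)$ for some $\beta$, where $\Phi$ is a step function on $\mathbb R/\mathbb Z$ with finitely many discontinuities. If $\beta$ is rational, $A_d$ is periodic, and we keep the first $R$ elements of $S$ in each residue class.

Otherwise, $d\beta$ avoids the discontinuities for all $d$ from some $d_0$ on. Keep every $j\in S$ with $j>n-d_0$. Divide the circle into finitely many arcs, each shorter than the distance between any two discontinuities. Among the other $j\in S$, keep the $R$ leftmost and the $R$ rightmost points $j\beta$ in each arc.

For fixed $t$, the function $\phi\mapsto\Phi(t\beta-\phi)$ jumps at most once on an arc. The points of that arc with a given matrix therefore form an initial or a final segment, and their truncated count is preserved. Summing over the arcs shows that the profile is preserved.

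**Part Three: A recurrence property.** For arbitrary frequencies, we claim that there are $d_0$ and $I$ with the following property. For every $M$ there are $p_1,\dots,p_I\ge1$ such that each $d\ge d_0$ satisfies
$$A_d=A_{d+p_i}=\dots=A_{d+Mp_i}\quad\text{for some }i. \tag{3}$$

Let $v(d)=(dC_1,\dots,dC_k)/2\pi$ in the torus $(\mathbb R/\mathbb Z)^k$. The closure $G$ of $\{v(d):d\ge1\}$ is a closed subgroup. Hence there are a linear subspace $V\subseteq\mathbb R^k$ that projects into $G$, and a $\rho>0$, such that every vector of sup norm less than $\rho$ that projects into $G$ lies in $V$. Coordinates with $C_i/2\pi$ rational vanish on $V$.

In each irrational coordinate, cut the circle at the jumps of the rounded sine and cosine. Add finitely many cuts so that all arcs are shorter than $\rho$. For $d$ from some $d_0$ on, $v(d)$ avoids the cuts. It then lies in one of finitely many *boxes*, which are products of open arcs in the irrational coordinates and single points in the rational ones. The matrix is constant on each box, and we regard a box as a convex subset of $\mathbb R^k$.

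In each visited box fix a point $v^*\in G$. Choose $r>0$ so that, for every such box, $v^*+u$ stays in the box whenever $u\in V$ and $|u|\le2r$. Let $u_1,\dots,u_I$ be an $r$-net of $\{u\in V:|u|<\rho\}$. Given $M$, density provides $p_i\ge1$ such that $v(p_i)$ is the projection of some $u_i'\in V$ with $|Mu_i'-u_i|\le r$.

For $d\ge d_0$, the difference $v^*-v(d)$ inside the box lies in $V$ and is within $r$ of some $u_i$. So $v(d)+Mu_i'$ lies in the same box. Convexity gives (3).

**Part Four: Arbitrary frequencies.** Call $j\in S$ *exposed* if, for some $t\ge n$, it is among the $R$ smallest elements of $\{j'\in S:A_{t-j'}=A_{t-j}\}$. The set of exposed elements has the same profile as $S$.

Let $j\le n-d_0$ be exposed. By (3), there is an $i$ such that fewer than $R$ of $j-p_i,\dots,j-Mp_i$ belong to $S$. For each $i$, partition $\{0,\dots,n-1\}$ into at most $n/M+p_i$ progressions of difference $p_i$ and length at most $M$. Then, for some $i$, the element $j$ is among the first $R$ elements of $S$ in its progression. The number of exposed elements is therefore at most
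$$d_0+R\sum_{i=1}^I\Big(\frac nM+p_i\Big).$$
Divide by $n$, let $n\to\infty$, and then let $M\to\infty$. The number is $o(n)$, uniformly in $S$. ∎

### C.2 Proof of Proposition 5.3

Record the next token and, for each layer, the truncated counts of positions $j$ with a given hidden state and a given matrix $A_j$. As in Part One, this information and the next matrix determine the same information one step later. Generation is thus the run of a finite automaton on a suffix of $(A_d)$, with an absorbing state for EOS.

We finish with a standard argument about automata on almost periodic sequences (compare Muchnik et al., 2003). Each finite word of matrices induces a map on the states. Among the words that occur in $(A_d)_{d\ge d_0}$, choose a word $w$ whose map has the smallest image. If $wu$ also occurs, then $u$ acts injectively on that image. The image contains the absorbing state, so $u$ sends no other element of it there. Consequently, a run that has read such an occurrence of $w$ without stopping never stops.

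The points $v(d)$ with $d\ge d_0$ avoid all cuts. So $w$ occurs at $d$ whenever $v(d)$ lies in a certain nonempty open subset of $G$. By compactness, the orbit visits this set with bounded gaps. Every terminating run therefore has bounded length, and only finitely many outputs are possible. ∎
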